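# Probabilities of Identification in Every Causal Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Complete identification algorithms recover causal effects for which no adjustment set exists, and it is disputed how often this matters. Plečko, Bradač, Bucić and Bareinboim (2025) sampled causal diagrams from several random graph models. They found that the back-door criterion covers most identifiable effects, and that the Tian–Pearl criterion covers nearly all of them. They left open whether a fine-tuned causal structure could behave very differently.

We answer this question when confounding arises from hiding each variable independently with probability $q$. The causal graph and the outcome are arbitrary, and the treatment is a uniformly random ancestor of the outcome. We prove that adjusting for all pre-treatment covariates covers at least a fraction
$$\frac{q(1-q)}{2\ln\big(6/P(\mathrm{ID})\big)}$$
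of the identifiable effects, where $P(\mathrm{ID})$ is the probability of identification. The bound does not depend on the size, degrees or shape of the graph. When $q$ and $P(\mathrm{ID})$ are at most $1/2$, it is optimal up to an absolute constant, even for the full back-door criterion. We find the exact constant as $q\to0$. We also prove that the Tian–Pearl criterion covers at least a fraction $(1-q)/(4-q)$ in every graph. Finally, we allow arbitrary confounding before any variable is hidden. The Tian–Pearl criterion then stays within a squared logarithm of the back-door, while complete identification need not.

## 1. Introduction

Most causal effects estimated from observational data are identified by covariate adjustment. The potential outcomes literature justifies adjustment through ignorability (Rosenbaum and Rubin, 1983), and the graphical literature through the back-door criterion (Pearl, 2000). Graphical methods reach further. They include the front-door formula and its generalizations (Wu and Robeva, 2026), the criterion of Tian and Pearl (2002), and complete algorithms (Shpitser and Pearl, 2006). Opinions differ on whether the additional cases are common or contrived (Pearl and Mackenzie, 2018; Imbens, 2020).

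Plečko et al. (2025) made this disagreement quantitative by introducing *probabilities of identification*. For Erdős–Rényi diagrams, they computed the back-door probability exactly and bounded the probability of complete identification. In simulations of six models, the back-door criterion covered over 70% of the identifiable cases and the Tian–Pearl criterion over 99%. As they point out, these findings depend on the sampling model. Nobody knows how Nature chooses causal structures, and it may choose them in a fine-tuned way. Analyzing further random graph models cannot remove this objection.

In this manuscript, we let an adversary choose the causal graph. Only the treatment and the set of recorded variables are random. This is the Independent Projection model $\mathrm{IP}(q)$ of Plečko et al., with no assumption on the directed structure. Our contributions are the following:

(i) We show that, for fixed $q$, the in-degrees of the graph determine $P(\mathrm{ID})$ up to a logarithmic factor (Thms. 1, 2, Cor. 3).

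(ii) We give distribution-free versions of the two empirical findings above:

  (a) a lower bound on back-door coverage, with a matching construction (Thms. 2, 4),

  (b) a constant lower bound on the coverage of the Tian–Pearl criterion (Thm. 5).

(iii) We extend the analysis to unequal hiding probabilities and to arbitrary Semi-Markovian diagrams (Cors. 6, 7, Thm. 8), and show where such bounds fail (Exs. 2, 3).

The closest earlier work is Plečko et al. (2025), from which we take the question, the hiding model, the notion of coverage and the $0^{th}$ order hedge. We know of no earlier coverage bound that holds for all graphs. Akbari et al. (2022) study diagrams with uncertain edges, but seek the most probable identifiable subgraph. Treating the recorded covariates as a random subset of all covariates appears in Altonji et al. (2005). Randomly perturbing a worst-case instance is the idea of smoothed analysis (Spielman and Teng, 2004).

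Our proofs view hiding as a percolation process, and borrow several ideas. Places where two large clusters touch are known to be rare in many settings (Aizenman et al., 1987; Burton and Keane, 1989; Alon et al., 2004). Karger et al. (1995) bound the number of edges between random components by counting mergers. The exponential clocks in Thm. 8 are standard in network reliability (see Cen et al., 2024), and dominator trees are classical (Lengauer and Tarjan, 1979).

We consider only non-parametric identification from observational data, with a single treatment and a single outcome.

### 1.1 Organization of the Manuscript

Sec. 2 recalls projections and the identification criteria. Sec. 3 proves the main results. Sec. 4 treats more general models and instrumental variables, and Sec. 5 interprets the results.

## 2. Prior Art

Let $\mathcal H$ be a directed acyclic graph (DAG) with a distinguished outcome $Y$. Non-ancestors of $Y$ play no role in the criteria below. We therefore assume that the vertex set $V$ consists of $Y$ and its $N\ge1$ proper ancestors. We fix a topological order $<$, in which $Y$ is last. Parents and children refer to $\mathcal H$ unless stated otherwise.

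Let $S\subseteq V\setminus\{Y\}$ be the set of *hidden* variables, and call the other variables *recorded*. An edge is *open* if its tail is hidden. An *open path* is a directed path of open edges, possibly of length zero. A *source* is a vertex with no hidden parent. Every vertex is reached by an open path from a source, and every vertex has an open path to a recorded variable.

**Definition 1 (Projection (Verma and Pearl, 1990))** *The diagram $\mathcal G_S$ has the recorded variables as its vertices. For distinct recorded $v,v'$, it contains*

1. *$v\to v'$ if some child of $v$ has an open path to $v'$,*
2. *$v\leftrightarrow v'$ if some hidden variable, or equivalently some hidden source, has open paths to both $v$ and $v'$.* □

### 2.1 Identification Strategies

For a recorded treatment $X\neq Y$, we consider four strategies for identifying $P(Y\mid do(X=x))$.

- **Pa ID** succeeds if all parents of $X$ in $\mathcal H$ are recorded.
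- **BD ID** succeeds if some set of non-descendants of $X$ blocks every path in $\mathcal G_S$ from $X$ to $Y$ that starts with an arrowhead at $X$.
- **Joint ID** succeeds if no bidirected path joins $X$ to one of its children in $\mathcal G_S$ (Tian and Pearl, 2002).
- **ID** succeeds if the effect is identifiable from $\mathcal G_S$ and the observational distribution.

Each strategy implies the next (see Plečko et al., 2025, Sec. 2.4). Under Pa ID, no bidirected edge touches $X$, so the set of all recorded pre-treatment variables is a back-door set. Lower bounds for Pa ID thus also apply to the graphical ignorability criterion of Plečko et al.

### 2.2 Complete Identification

**Proposition 1 (Hedge Criterion (Shpitser and Pearl, 2006; Shpitser, 2023))** *The effect of $X$ on $Y$ is not identifiable if and only if there are vertex sets $R\subseteq F_0\subset F_1$ of $\mathcal G_S$, with $X\in F_1\setminus F_0$, such that:*

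1. *each $F_i$ is connected by bidirected edges within $F_i$,*
2. *each vertex of $F_i$ has a directed path within $F_i$ to $R$,*
3. *each vertex of $R$ has a directed path to $Y$ avoiding $X$.* □

We say that $X$ *dominates* $v$ if every directed path from $v$ to $Y$ contains $X$. This implies $v\le X$. For recorded variables, domination is the same in $\mathcal H$ and in $\mathcal G_S$.

**Proposition 2 ($0^{th}$ Order Hedge (Plečko et al., 2025, Thm. 1))** *Suppose a bidirected path joins $X$ to one of its children in $\mathcal G_S$, and $X$ dominates no other vertex of the path. Then the effect of $X$ is not identifiable.* □

To see this, apply Prop. 1 with $F_1$ the vertex set of the path and $R=F_0=F_1\setminus\{X\}$. We will need a version stated in terms of open paths. Connectivity below always ignores edge directions.

**Lemma 1 (From Open Paths to Hedges)**

*(a) Let $A$ be a set of recorded variables. If two of them are connected in the union of all open paths ending in $A$, then they are joined by a bidirected path within $A$.*

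*(b) Suppose a recorded $X$ is connected to one of its children in the union of all open paths ending at vertices $v\ge X$. Then the effect of $X$ is not identifiable.* □

**Proof** For a vertex $v$ of the union in (a), let $A(v)\ne\emptyset$ be the set of elements of $A$ that it reaches by open paths. Any two elements of $A(v)$ are joined by a bidirected edge. For an edge $v\to v'$ of the union, $A(v')\subseteq A(v)$. Hence the sets $A(v)$ along any path in the union lie in a single bidirected component of $\mathcal G_S[A]$. This proves (a).

For (b), let $A$ be the set of recorded variables $v\ge X$. Each open path ending at a vertex $v\geq X$ extends to one ending in $A$. In particular, the given child has an open path to some $W\in A$, which is a child of $X$ in $\mathcal G_S$. By (a), a bidirected path within $A$ joins $X$ to $W$, and Prop. 2 applies. ■

## 3. Probabilities of Identification

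Fix $q\in(0,1)$. Write $r=1-q$ and $t=\ln(1/r)$, so that $t\ge q$.

**Definition 2 (Probability of Identification and Coverage)** *Choose $X$ uniformly from $V\setminus\{Y\}$, and hide each variable other than $X,Y$ independently with probability $q$. Then $P(\mathcal A\text{ ID})$ is the probability that strategy $\mathcal A$ succeeds. The coverage of $\mathcal A$ is $P(\mathcal A\text{ ID})/P(\mathrm{ID})$.* □

Since $X$ is always an ancestor of $Y$, this corresponds to the zero-ID-adjusted coverage of Plečko et al. Counting non-ancestors as successes for every strategy can only increase it.

In the proofs, $S$ contains each variable other than $Y$ independently with probability $q$, and a treatment $x$ is evaluated in $\mathcal G_{S\setminus\{x\}}$. Success for $x$ is then independent of the event $x\in S$. Consequently,
$$rN\cdot P(\mathcal A\text{ ID})=\mathbb E\,\#\{x\notin S\cup\{Y\}:\ \mathcal A\text{ succeeds for }x\}.\tag{1}$$

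### 3.1 Bounding $P(\mathrm{ID})$

Let $d(v)$ be the in-degree of $v$, and let $w(v)=r^{d(v)}$ be the probability that $v$ is a source. For each $x\ne Y$, fix an arbitrary child $c(x)$.

**Theorem 1 (In-degree Bound)** *For any DAG $\mathcal H$, define*
$$b=\frac1N\sum_{x\ne Y}w(x),\qquad a=\frac1N\sum_{x\ne Y}w(c(x)),\qquad \delta=\frac1N\sum_{v\in V}d(v)w(v).$$
*Then $P(\text{Pa ID})=b$, and*
$$b\ \le\ P(\mathrm{ID})\ \le\ 2b+a+\frac qr\,\delta\ \le\ 2b+\frac\delta r.\tag{2}$$ □

**Proof** The identity and the first inequality are immediate. The last inequality holds because $a\le\delta$. For the middle one, define two events for each $x\neq Y$:

- $I_x$: the effect of $x$ is identifiable in $\mathcal G_{S\setminus\{x\}}$.
- $J_x$: every child of $x$ that is hidden or equal to $c(x)$ has a hidden parent other than $x$.

Both events depend only on $S\setminus\{x\}$. Let $T$ be the set of hidden $x$ for which both hold, and let $B$ be the number of hidden sources. Lem. 2 below shows that $|T|\le2B$ for every $S$. Since $\mathbb E|T|=q\sum_x\mathbb P(I_x\cap J_x)$ and $\mathbb EB=qNb$, we obtain
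$$\sum_{x\ne Y}\mathbb P(I_x\cap J_x)\le2Nb.\tag{3}$$

The event $J_x$ can fail in two ways. First, a child $v\ne Y$ may be hidden and have no hidden parent other than $x$. This has probability $\frac qr w(v)$. Second, $c(x)$ may be recorded and have no hidden parent other than $x$. This has probability $w(c(x))$ if $c(x)\ne Y$, and $w(Y)/r=w(Y)+\frac qrw(Y)$ if $c(x)=Y$. In either case,
$$\mathbb P(J_x^c)\le w(c(x))+\frac qr\sum_{v\in\mathrm{ch}(x)}w(v).$$
Summing over $x$ and adding Eq. 3 gives Eq. 2. ■

It remains to prove the counting lemma. Its idea is that hiding an identifiable treatment merges two groups of confounded variables, and only a limited number of mergers is possible.

**Lemma 2 (Merging Lemma)** *For every hidden set $S$, we have $|T|\le2B$.* □

**Proof** Start with the directed graph of open edges on $V$. For each $x\in T$, create a new vertex $x^+$ and move the tails of all edges leaving $x$ to $x^+$. Call the resulting graph $\Gamma$.

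The *origins* are the $B$ hidden sources and the $|T|$ new vertices. They have no incoming edges in $\Gamma$. For $v\in V$, let $O(v)$ be the set of origins with a directed path in $\Gamma$ to $v$. We first note that
$$\text{if $x\in T$, and $v$ is hidden or equals $c(x)$, then $O(v)$ contains an origin other than $x^+$.}\tag{4}$$
To see this, walk backwards from $v$ in $\Gamma$. Each vertex of $V$ that we visit is hidden or equals $c(x)$. By $J_x$, if it has an incoming edge from $x^+$, then it has another incoming edge. So the walk can avoid $x^+$, and it ends at an origin.

We now maintain a partition of the origins, starting with singletons. Go through the elements $x\in T$ in *decreasing* order, and perform two steps for each:

1. Merge all classes that meet $O(c(x))$. Then merge all classes that meet $O(x)$.
2. Merge the class containing $O(x)$ with the class containing $x^+$.

We count pairwise mergers of distinct classes. There are at most $B+|T|$ in total.

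*Step 2 always merges two distinct classes.* Fix $x\in T$. Let $\Gamma_x$ be the union of all directed paths of $\Gamma$ ending at vertices $v\ge x$ of $V$, together with a link between $x'$ and $(x')^+$ for each $x'\in T$ with $x'>x$. Just before step 2 for $x$, any two origins in the same class are connected in $\Gamma_x$.

Suppose the two classes in step 2 coincide. Then $\Gamma_x$ contains a simple path from $x$ to $x^+$. There is no link at $x^+$, so the penultimate vertex of this path is a child $v$ of $x$. The part of the path from $x$ to $v$ avoids $x^+$. Each of its edges that is not a link begins a directed path of $\Gamma$ ending at a vertex $\ge x$. That directed path also avoids $x^+$, because $x^+$ has no incoming edges.

Now identify each $(x')^+$ with $x'$, for $x'\ne x$. The links disappear, and the directed paths become open paths for the hidden set $S\setminus\{x\}$. Their union connects $x$ to $v$. By Lem. 1(b), this contradicts $I_x$.

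*Step 1 accounts for at least $|T|/2$ mergers.* Fix $x\in T$. Since $x^+\in O(c(x))$, Eq. 4 shows that $\{x^+\}$ is no longer a class after step 1 for $x$. It therefore takes part in some merger.

That merger cannot be step 2 for any $x'\in T$. The class containing $O(x')$ is not $\{x^+\}$, by Eq. 4 applied to the hidden vertex $x'$. The class containing $(x')^+$ is by then not a singleton. So each of the $|T|$ singletons $\{x^+\}$ disappears during a step 1, and one merger removes at most two of them.

Altogether $|T|+|T|/2\le B+|T|$, which proves the lemma. ■

### 3.2 Back-door Coverage

**Theorem 2 (Back-door Coverage in Every Graph)** *For every DAG $\mathcal H$, outcome $Y$ and $q\in(0,1)$,*
$$\frac{P(\text{BD ID})}{P(\mathrm{ID})}\ \ge\ \frac{P(\text{Pa ID})}{P(\mathrm{ID})}\ \ge\ \frac{q(1-q)}{2\ln\big(6/P(\mathrm{ID})\big)}.\tag{5}$$
*The same holds if $(\mathcal H,Y)$ is first drawn from an arbitrary distribution.* □

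**Proof** Let $V^+$ be the set of vertices with at least one parent. Some vertex other than $Y$ has no parents, and its weight is $1\ge w(Y)$. Hence
$$|V^+|\le N,\qquad\sum_{v\in V^+}w(v)\le Nb.\tag{6}$$
Fix $z\in(0,1/e]$. If $w(v)>z$, then $d(v)\le\ln(1/z)/q$, so $v=c(x)$ for at most this many $x$. Therefore
$$a\le b\,\frac{\ln(1/z)}q+z.\tag{7}$$
Next we use the elementary inequality
$$y\ln(1/y)\le y\ln(1/\omega)+\omega-y\qquad(y,\omega>0).\tag{8}$$
Take $y=w(v)$ and $\omega=rz$. Since $d(v)=\ln(1/y)/t$ and $q\le t$, we get
$$\frac qr\,d(v)\,y\ \le\ \frac q{rt}\,y\,\big(\ln(1/z)-1+t\big)+\frac qt\,z\ \le\ y\Big(\frac{\ln(1/z)}r-1\Big)+z.$$
The coefficient of $y$ is non-negative, so summing over $V^+$ gives
$$\frac qr\,\delta\le b\Big(\frac{\ln(1/z)}r-1\Big)+z.\tag{9}$$
Substituting Eqs. 7 and 9 into Eq. 2 yields
$$P(\mathrm{ID})\le P(\text{Pa ID})\Big(1+\frac{\ln(1/z)}{qr}\Big)+2z.\tag{10}$$
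This inequality is linear in the two probabilities, so it survives averaging over $(\mathcal H,Y)$. Taking $z=P(\mathrm{ID})/4$ gives Eq. 5, because $qr\le1/4$ and $4e^{1/4}<6$. ■

**Corollary 3 (When Identification Is Rare)** *Fix $q$. Along any sequence of graphs or graph distributions, $P(\mathrm{ID})\to0$ if and only if $d(X)\to\infty$ in probability. If all in-degrees are at most $\Delta$, the coverage of Pa ID is at least $r/(\Delta+2r)$.* □

**Proof** By Thm. 2, $P(\mathrm{ID})\to0$ exactly when $P(\text{Pa ID})=\mathbb E\,r^{d(X)}\to0$. For the second claim, Eq. 6 gives $\delta\le\Delta b$, and we apply Eq. 2. ■

We next show that both the factor $q$ and the logarithm in Eq. 5 are necessary.

**Example 1 (Shared Mediators)** *Take $n$ blocks, each consisting of $m\geq 1$ variables $X_1,\dots,X_m$ and a mediator $M$, with edges $X_i\to M\to Y$. Add $\lfloor\sqrt n\rfloor$ parentless hubs, each pointing to $Y$ and to every $X_i$ in every block. With probability tending to one as $n\to\infty$, the treatment lies in a block and some hub is hidden. Assume both.*

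*Suppose the treatment is a mediator $M$. If its $m$ parents are recorded, Pa ID succeeds. Otherwise the diagram contains both $M\to Y$ and $M\leftrightarrow Y$, and the effect is not identifiable.*

*Suppose the treatment is some $X_i$. Then $X_i\leftrightarrow Y$, so BD ID fails. If the other $m$ variables of the block are recorded, no bidirected edge touches $M$, and Joint ID succeeds. Otherwise $X_i$ has a bidirected edge to its child in $\mathcal G_S$, which is $M$ or $Y$, and the effect is not identifiable. Therefore*
$$P(\mathrm{ID})\to r^m,\qquad P(\text{Joint ID})\to r^m,\qquad P(\text{BD ID})\to\frac{r^m}{m+1}.$$ □

**Theorem 4 (Worst-case Back-door Coverage)** *For $\theta\in(0,1)$, let $\gamma(q,\theta)$ be the infimum of the back-door coverage over all $(\mathcal H,Y)$ with $P(\mathrm{ID})\ge\theta$. Then*
$$\frac{q(1-q)}{2\ln(6/\theta)}\ \le\ \gamma(q,\theta)\ \le\ \frac{\ln\big(1/(1-q)\big)}{\ln(1/\theta)}.\tag{11}$$
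*For $q,\theta\le1/2$, the two sides differ by a factor of at most $20$. Moreover, for every fixed $\theta$,*
$$\gamma(q,\theta)=(1+o(1))\,\frac q{\ln(1/\theta)}\qquad\text{as }q\to0.\tag{12}$$ □

**Proof** The lower bound in Eq. 11 is Thm. 2. For the upper bound, let $m\ge0$ be the largest integer with $r^m>\theta$, so that $m+1\ge\ln(1/\theta)/t$. Ex. 1 gives $\gamma\le1/(m+1)$, and this is trivial if $m=0$. The ratio of the two sides increases in both $q$ and $\theta$, and it is below $20$ at $q=\theta=1/2$.

It remains to prove the lower bound in Eq. 12. The function $\phi(y)=ty/\ln(1/y)$ is convex on $(0,1)$, and $\phi(w(v))=w(v)/d(v)$ for $v\in V^+$. Each $v$ equals $c(x)$ for at most $d(v)$ vertices $x$. By Eq. 6 and Jensen's inequality,
$$b\ \ge\ \frac1N\sum_{x\ne Y}\phi\big(w(c(x))\big)\ \ge\ \phi(a)\ \geq\ \frac{qa}{\ln(1/a)}.$$
It suffices to consider graphs with $P(\mathrm{ID})\geq\theta$ and coverage at most $2q/\ln(1/\theta)$. These have $b=O(q)$. Eqs. 2 and 9 with $z=q$ then give $a\ge P(\mathrm{ID})-O(q\ln(1/q))$, uniformly over such graphs. Hence $b/P(\mathrm{ID})\ge(1-o(1))\,q/\ln(1/\theta)$. ■

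### 3.3 Coverage of Joint Identification

In Ex. 1, Joint ID recovers the effects that the back-door misses. We now show that Joint ID never suffers a logarithmic loss.

**Theorem 5 (Joint Coverage in Every Graph)** *For every DAG and outcome, or any distribution over them,*
$$P(\mathrm{ID})-P(\text{Joint ID})\le\frac3{1-q}\,P(\text{Pa ID}).\tag{13}$$
*In particular, the coverage of Joint ID is at least $(1-q)/(4-q)$.* □

**Proof** Eq. 13 is linear, so we may fix the graph. Consider the recorded treatments $x$ for which ID succeeds and Joint ID fails. By Eq. 3, the expected number of them that satisfy $J_x$ is at most $2rNb$. Each of the others has a child that is a source.

By Lem. 3 below and Eq. 6, the expected number of these others is at most $2qNb+Nb$. The total is $3Nb$, and Eq. 1 gives Eq. 13. The coverage bound follows from $P(\text{Pa ID})\le P(\text{Joint ID})$. ■

**Lemma 3 (Counting Effects Beyond Joint ID)** *Fix $S$. Let $D$ be the set of recorded treatments for which ID succeeds, Joint ID fails, and some child is a source. Then $|D|\le2B+B^+$, where $B^+$ is the number of sources in $V^+$.* □

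**Proof** Domination is transitive. Moreover, if $x<x'$ both dominate $v$, then $x'$ dominates $x$. Indeed, a path from $v$ to $x$ followed by any path from $x$ to $Y$ must contain $x'$. So domination arranges $D$ into a rooted forest, in which the *successor* of $x$ is the earliest element of $D\setminus\{x\}$ that dominates it. A *leaf* is an element that is nobody's successor. Distinct leaves dominate disjoint sets.

*There are at most $B$ leaves.* Form the bipartite graph that joins each hidden source to the recorded variables it reaches by open paths, and fix a spanning forest $F$ of it. If $k$ recorded variables have degree at least two in $F$, then counting their edges gives $2k\le k+B$. Thus $k\le B$.

Let $x$ be a leaf. Since Joint ID fails, $F$ contains a path from $x$ to a child of $x$ in $\mathcal G_S$. The recorded vertices on it form a bidirected path. Since ID succeeds, Prop. 2 shows that $x$ dominates another of these vertices. That vertex is not the child, so it is interior to the path and has degree at least two in $F$. Distinct leaves give distinct such vertices, which proves the claim.

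Call $x\in D$ *plain* if it has a successor and shares it with no other element. The number of non-plain elements equals the number of leaves plus the number of branching vertices of the forest. It is therefore at most $2B$.

*Distinct plain elements have no common child.* Suppose $x\ne x'$ are plain and share a child $v$. Their successors $s,s'$ are distinct, and both dominate $v$. By symmetry, we may assume that $s'$ dominates $s$. Since $x'$ is the only element whose successor is $s'$, it dominates $s$ as well. Then $v\le s\le x'$, which is impossible for a child of $x'$.

Each plain element has a child that is a source, so there are at most $B^+$ plain elements. ■

## 4. Further Models

**Unequal hiding probabilities.** Lem. 2 holds for every hidden set, so the adversary may also choose how likely each variable is to be recorded.

**Corollary 6** *If each variable $v$ is hidden independently with probability $q_v\in[q_0,q_1]\subset(0,1)$, then*
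$$P(\mathrm{ID})\le\frac{3}{q_0(1-q_1)}\,P(\text{Pa ID})\,\ln\frac e{P(\text{Pa ID})}.$$ □

**Proof** Put $w(v)=\prod_{x\in\mathrm{pa}(v)}(1-q_x)$ and define $b$ as before. Lem. 2 gives $q_0\sum_x\mathbb P(I_x\cap J_x)\le2Nb$. We also have $\sum_x\mathbb P(J_x^c)\le\sum_vd(v)w(v)/(1-q_1)$ and $d(v)\le\ln(1/w(v))/q_0$. Finally, Eq. 6 and Eq. 8 with $\omega=b$ give $\sum_vw(v)\ln(1/w(v))\le Nb\ln(e/b)$. Combining these bounds proves the claim. ■

**Arbitrary Semi-Markovian diagrams.** Some confounders can never be recorded. To model them, we add to $\mathcal H$ a set $U$ of parentless vertices, with children in $V$, that are always hidden. The treatment is still uniform on $V\setminus\{Y\}$. Taking one element of $U$ for each bidirected edge, we can start from any Semi-Markovian diagram and then hide its variables at random. The main bound is stable if $U$ is small, however many variables it affects.

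**Corollary 7 (Few Permanent Confounders)** *In this model, Eq. 10 holds with $3|U|/(qN)$ added to its right-hand side.* □

**Proof** Assume $U\neq\emptyset$, and put $w(v)=0$ for the children of $U$. The proof of Lem. 2 is unchanged, with $T\subseteq V$ and with $U$ counted among the hidden sources. Now $\mathbb EB=qNb+|U|$, which adds $2|U|/(qN)$ to Eq. 2.

The vertex $Y$ contributes at most $d(Y)r^{d(Y)-1}/N\le1/(qN)$ to $a+\frac qr\delta$. The other $N$ vertices have total weight $Nb$, so their contributions obey Eqs. 7 and 9. ■

For Joint ID, no restriction on $U$ is needed.

**Theorem 8 (Joint and Back-door Identification in Every Diagram)** *Start from any Semi-Markovian diagram and outcome, or any distribution over them, and sample as in Def. 2. Then*
$$P(\text{Joint ID})\ \le\ \frac2q\,P(\text{BD ID})\,\ln^2\frac{e^2}{P(\text{BD ID})},\tag{14}$$
*where the right-hand side is read as $0$ if $P(\text{BD ID})=0$.* □

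**Proof** The function $y\ln^2(e^2/y)$ is increasing and concave on $[0,1]$, so we may fix the diagram. A *cluster* is a connected component of the graph of open edges on $U\cup V$. By Def. 1 and Lem. 1(a), two recorded variables lie in the same cluster exactly when a bidirected path joins them.

Let $K$ be the number of clusters not containing $Y$. For recorded $v\ne Y$, let $n_v$ be the number of clusters meeting $\{v\}\cup\mathrm{ch}(v)$. Let $M$ be the number of such $v$ with $n_v\ge2$. Hiding $v$ decreases $K$ by $n_v-1$, and hiding never increases $M$.

*Reduction to $K$ and $M$.* If $n_x=1$, then $x$ shares a cluster with its children in $\mathcal G_S$, and Joint ID fails.

Next, the last vertex $x$ of any cluster is recorded. If $x\neq Y$, the recorded variables preceding $x$ form a back-door set. Indeed, take a back-door path that they do not block, and let $v$ be its first vertex later than $x$. All vertices between $x$ and $v$ are conditioned on, so they are colliders. The edge at $v$ cannot be directed out of $v$, so this part of the path is bidirected. Then $v$ lies in the cluster of $x$, a contradiction. By Eq. 1,
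$$rN\,P(\text{Joint ID})\le\mathbb EM,\qquad\mathbb EK\le rN\,P(\text{BD ID}).\tag{15}$$

*A differential inequality.* Hide each variable of $V\setminus\{Y\}$ at an independent exponential time of rate one. Our model is the state at time $t=\ln(1/r)$. Let $\kappa(s)$ be the expectation of $K$ at time $s$. Then
$$\kappa(s)\le Ne^{-s},\qquad-\kappa'(s)=\mathbb E_s\sum_v(n_v-1),\tag{16}$$
where the sum is over recorded $v\ne Y$. If $\kappa(0)=0$, then $M=0$ and there is nothing to prove. Otherwise $\kappa$ is positive at all times.

Consider a cluster $C\not\ni Y$ at time $s<t$. Let $\deg C$ count the recorded $v$ such that $n_v\ge2$ and $\{v\}\cup\mathrm{ch}(v)$ meets $C$. If none of these is hidden by time $t$, then $C$ is still a cluster. Also,
$$\sum_C\deg C\le\sum_{v:\,n_v\ge2}n_v\le2\sum_v(n_v-1).$$
Jensen's inequality for the probability measure $\kappa(s)^{-1}\mathbb E_s\sum_C(\cdot)$ now gives
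$$\kappa(t)\ \ge\ \mathbb E_s\sum_Ce^{-(t-s)\deg C}\ \ge\ \kappa(s)\exp\Big(2(t-s)\frac{\kappa'(s)}{\kappa(s)}\Big).$$
With $g(s)=\ln(\kappa(s)/\kappa(t))$, this reads $g(s)+2(t-s)g'(s)\le0$. Hence $g(s)/\sqrt{t-s}$ is non-increasing on $[0,t)$.

*Conclusion.* Put $k=\kappa(t)/(rN)\le1$, $L=\ln(e/k)$ and $h=q/L^2$, so that $h\le q\le t$. By Eq. 16, $\kappa(t-q)\le erN$, and so $g(t-q)\le L$. It follows that $g(t-h)\le L\sqrt{h/q}=1$. Since $M$ is non-increasing in time,
$$h\,\mathbb E_tM\ \le\ \int_{t-h}^t-\kappa'(s)\,ds\ \le\ (e-1)\,\kappa(t).$$
By Eq. 15, $P(\text{Joint ID})\le\frac2qk\ln^2(e/k)$ and $k\le P(\text{BD ID})$. Eq. 14 follows. ■

The initial diagram in Thm. 8 may itself come from any process of selecting variables, with arbitrary dependence. Only the last round of hiding must be independent. The next example shows that the theorem fails for complete identification.

**Example 2 (Napkin Chain)** *Take a path $v_1\to\dots\to v_n\to Y$ and fix $m\ge1$. For every multiple $j$ of $m$ with $\sqrt n<j\le n$, add a parentless vertex $U_j$ with children $v_1$ and $v_j$. With probability tending to one, at least two of the first $\lfloor\sqrt n\rfloor$ path variables are recorded. Call the first two $Z_1,Z_2$. Every bidirected edge touches $Z_1$, none touches $Z_2$, and $Z_2$ is the only child of $Z_1$ in $\mathcal G_S$.*

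*Let $X=v_i$ with $i>\sqrt n$. A set $F_1$ as in Prop. 1 would contain $Z_1$. Since $X$ dominates $Z_1$, we have $Z_1\notin R$, so $F_1$ would also contain $Z_2$. This is impossible, and the effect is identifiable. A parentless treatment is identifiable too. Hence $P(\mathrm{ID})\to1$ in both of the following cases.*

*(a) Let $m=1$, and let the $U_j$ be always hidden. For $\sqrt n<i<n$, both $X$ and its child in $\mathcal G_S$ have bidirected edges to $Z_1$. Thus $P(\text{Joint ID})\to0$ and $P(\text{BD ID})\to0$.*

*(b) Let the $U_j$ be ordinary variables, as in Sec. 3. They form a fraction $1/(m+1)+o(1)$ of the treatments. Suppose $X=v_i$ with $j\le i<j+m$, where $U_j$ and $U_{j+m}$ both exist. Joint ID fails as in (a) if $U_j$, $U_{j+m}$ and the other $m-1$ variables among $v_j,\dots,v_{j+m-1}$ are hidden. Taking $m+1=\lceil r^{-1/2}\rceil$ gives*
$$\limsup_{n\to\infty}P(\text{Joint ID})\le\frac1{m+1}+(m+1)r\le3\sqrt{1-q}.$$
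*So the coverage bounds of Thms. 2 and 5 must deteriorate as $q\to1$.* □

### 4.1 Instrumental Variables

Plečko et al. found that, in Erdős–Rényi diagrams, instruments and complete identification add comparable numbers of cases to ignorability. In the worst case, the two behave differently. Call $Z$ an *instrument* for the total effect if it is d-connected to $X$, and is d-separated from $Y$ once the edges leaving $X$ are removed.

**Example 3 (Shared Instrument)** *Take a path $v_1\to\dots\to v_n\to Y$. Add $\lfloor\sqrt n\rfloor$ parentless hubs, each pointing to $Y$ and to every $v_i$ with $i>\sqrt n$, and sample as in Def. 2. With probability tending to one, the treatment is such a $v_i$, some hub is hidden, and some $v_j$ with $j\le\sqrt n$ is recorded.*

*The treatment then has a bidirected edge to its child in $\mathcal G_S$, so $P(\mathrm{ID})\to0$. However, $v_j$ is an instrument. Thus an instrument exists with probability tending to one, and no analogue of Thm. 2 holds for instruments.* □

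## 5. Discussion & Conclusion

**On Fine-tuning.** Suppose that a fixed fraction of the variables goes unrecorded at random. Then no causal structure can make identification common while making adjustment rare. The reason is that the mediator in a front-door argument must itself be shielded from the confounding. If many confounded treatments share one mediator, then one of them is likely to be hidden, and it passes the confounding on. If few treatments share each mediator, then the mediators are numerous, and their own effects are identified by adjustment. Lem. 2 extends this accounting to every identifiable effect.

**On the Usefulness of Techniques Beyond the Back-door.** Back-door coverage of 70% is not universal. By Thm. 4, it can be arbitrarily small, and for small $q$ this can happen while half of all effects are identifiable. Joint ID is more stable, since its coverage is at least $1/7$ in every DAG when $q\le1/2$. For fixed $q$, complete identification can succeed with constant probability while adjustment almost always fails, but only if the number of permanent confounders is at least a constant multiple of the number of variables (Cor. 7, Ex. 2).

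**On the Non-Identifiable Case.** These results do not license adjustment without a model. By Cor. 3, when a typical cause of the outcome has many direct causes of its own, every non-parametric strategy almost always fails. The bounds also concern a random treatment, so they say nothing about one carefully chosen study design.

**Open Questions.** Ex. 1 shows that Thm. 8 needs at least one logarithm, and we do not know whether it needs two. As $q\to1$ with $\theta$ fixed, our results place $\gamma(q,\theta)$ between orders $1-q$ and $\sqrt{1-q}$. Set-valued treatments also remain open.
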